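# Zero-sum Stochastic Differential Games of Impulse Control with Private Intervention Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players steer a stochastic differential equation over a finite horizon by commuting impulses. They observe each other's interventions, and neither gains by preempting the other or by acting at the horizon. Such a zero-sum game may have no value, because a player may be able to undo the opponent's moves indefinitely at no net cost. We determine when private information about the costs removes this obstruction.

Each player knows his own cost level, as part of a type that is independent of the noise. The types may be correlated, provided that their joint density relative to the product of the marginals is bounded away from zero and infinity. We prove that the upper and lower values in randomized strategies differ by at most $Sp$. Here $S$ measures the range of the running and terminal reward, and $p$ is the probability that both players have their lowest cost level. The bound is sharp for every law of the types. Hence all these games have a value if and only if at least one cost level has no atom at the bottom of its support. No condition on free loops and no Isaacs condition is needed. The coefficients may be random, and the players may observe the noise through different, arbitrary filtrations.

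## 1 Introduction

Given impulse controls $u=(\tau_j,\beta_j)_{j=1}^N$ of Player 1 and $\alpha=(\eta_j,e_j)_{j=1}^M$ of Player 2, let $X$ solve
$$
X_t=x_0+\int_0^t a(s,X_s)ds+\int_0^t\sigma(s,X_s)dW_s+\sum_{\tau_j\le t}\xi(\tau_j,X^{1,j},\beta_j)+\sum_{\eta_j\le t}\gamma(\eta_j,X^{2,j},e_j),\tag{1.1}
$$
where $W$ is a Brownian motion and $X^{i,j}$ is the state just before the $j$-th intervention of Player $i$. Player 1 maximizes, and Player 2 minimizes, the expectation of $\Phi:=R-\Lambda_1+\Lambda_2$, where
$$
R:=\psi(X_T)+\int_0^Tf(t,X_t)dt,\qquad \Lambda_1:=\sum_{j=1}^N\ell(\tau_j,X^{1,j},\beta_j,\theta_1),\qquad \Lambda_2:=\sum_{j=1}^M\chi(\eta_j,X^{2,j},e_j,\theta_2).\tag{1.2}
$$
The *cost level* $\theta_i$ is random and known to Player $i$. His costs are positive and strictly increasing in $\theta_i$.

Perninge [12] asks whether this game has a value when the costs depend on time and state. He works with symmetric information and with impulses whose order does not matter, and he adds a no-free-loop condition. We show in Section 6 that, under his growth assumption, this condition is never satisfied, and that the conclusion is false without it. In the counterexample both players can flip a switch at the same price, and they want it in opposite positions. Whoever is allowed to react can undo every move of the other for free.

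We replace the condition on loops by a condition on what the players know. Let $\underline\theta_i$ be the lowest possible value of $\theta_i$, and let $S$ be the range of $R$ (suitably averaged if $R$ is unbounded). Our main result is that the upper and lower values satisfy
$$
0\le\bar v-\underline v\le S\cdot\operatorname{Prob}(\theta_1=\underline\theta_1,\ \theta_2=\underline\theta_2),\tag{1.3}
$$
and that this is sharp for every admissible law of the cost levels. We assume that impulses commute, that preemption and terminal interventions are not rewarded, and that interventions are observed. The players' types must be independent of the noise, with a joint density bounded above and below.

For instance, add to the cost of one player a private charge that is uniform on an arbitrarily short interval. The resulting game always has a value. We also show that, as such perturbations vanish, their values fill exactly the interval between the lower and upper values of the unperturbed game.

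The proof starts from the value $v^{k,l}$ of the game in which the players may intervene at most $k$ and $l$ times. The two iterated limits of $v^{k,l}$ are $\underline v$ and $\bar v$. To compare them, we must stop a good strategy of Player 2 after $l$ interventions, with an error bound that does not depend on $k$.

Stopping loses at most $S$, and only in long exchanges. To pay for this loss, the cheapest types of Player 2 occasionally imitate the behaviour that the cheapest types of Player 1 expect to meet. The imitation saves money on every intervention of an opponent who is not of the cheapest type. It also saves money whenever the imitated type is not the cheapest. These savings cover the loss, except when both players have their lowest cost level.

We obtain $\varepsilon$-optimal strategies. We do not prove that saddle points exist, and we do not characterize the value by a partial differential equation.

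**Related literature.** Under symmetric information, Cosso [3] treats impulse games with state-independent costs that are non-increasing in time, under an inequality linking the costs of the two players. Switching games are studied in [15, 5]; the systems in [5] require every simple loop of modes to have non-zero net cost. State-dependent impulse costs are the subject of [11, 12]. The truncations $v^{k,l}$ come from [12], and Lemmas A.1 and A.3 below are versions of estimates stated there.

Differential games with private types and continuous controls were solved under the Isaacs condition in [1, 2]; see [7] for a privately observed Markov chain. De Angelis, Merkulov and Palczewski [4], following the minimax approach of [16], prove that Dynkin games have a value under general information. There the first move ends the game, whereas our difficulty is the unbounded number of moves. Section 3 combines their use of Sion's theorem with realization plans [14] and strategies with delay [17].

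Perturbing a game by private payoff shocks goes back to Harsanyi [8]. Our purification argument is of the kind used in [9]. Private costs in wars of attrition appear in [6], and letting a cheap type imitate an expensive one is the basic incentive argument of mechanism design [10]. We know of no earlier existence theorem for impulse games with private costs, and of no bound like (1.3).

**Outline.** Section 2 gives the assumptions and states the results. Section 3 treats the truncated games. Section 4 states the central estimate, Proposition 4.1, and derives the positive results from it. Section 5 proves that estimate, and Section 6 contains the counterexamples. Estimates for the state equation are collected in the appendix.

## 2 Problem formulation and main result

### 2.1 Assumptions

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional $\mathbb F$-Brownian motion $W$. The initial state $x_0\in\mathbb R^d$ is $\mathcal F_0$-measurable and has moments of all orders. The impulses $\beta_j$ and $e_j$ take values in non-empty compact subsets $U$ and $A$ of Euclidean spaces.

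All coefficients may depend on $\omega$. They are progressively measurable, $\psi$ is $\mathcal F_T$-measurable, and the conditions below hold for every $\omega$. We write $\Xi_{t,b}(x):=x+\xi(t,x,b)$ and $\Gamma_{t,e}(x):=x+\gamma(t,x,e)$.

**Assumption 2.1.**

i) The functions $\xi$ and $\gamma$ are jointly continuous, and
$$\Xi_{t,b}\circ\Gamma_{t,e}=\Gamma_{t,e}\circ\Xi_{t,b}.\tag{2.1}$$

ii) There is a deterministic $V\in C^2(\mathbb R^d)$ with bounded second derivatives such that $V(x)\ge1+|x|^2$ and $V(\Xi_{t,b}(x))\vee V(\Gamma_{t,e}(x))\le V(x)$.

iii) The coefficients $a$ and $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $(t,\omega)$. The observation drift $h(t,x)\in\mathbb R^d$, used in (2.5) below, is bounded and continuous in $x$.

**Assumption 2.2.**

i) The functions $f$ and $\psi$ are continuous in $x$. The costs $\ell$ and $\chi$ are jointly continuous, strictly positive, and strictly increasing in $\theta\in[0,1]$. Moreover, $|f|+|\psi|+\ell+\chi\le\bar C(1+|x|)^{\bar q}$ for a constant $\bar q\ge0$ and a random variable $\bar C$ with moments of all orders.

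ii) Preemption is not rewarded:
$$\chi(t,\Xi_{t,b}(x),e,\theta_2)-\ell(t,x,b,\theta_1)\le\chi(t,x,e,\theta_2)-\ell(t,\Gamma_{t,e}(x),b,\theta_1).\tag{2.2}$$

iii) Interventions at the horizon are not rewarded:
$$\psi(\Xi_{T,b}(x))-\ell(T,x,b,\theta_1)\le\psi(x)\le\psi(\Gamma_{T,e}(x))+\chi(T,x,e,\theta_2).\tag{2.3}$$

The growth condition $|\Xi_{t,b}(x)|\vee|\Gamma_{t,e}(x)|\le K_0\vee|x|$ of [12] implies Assumption 2.1.ii. Take $V(x)=g(|x|^2)$, with $g(r)\ge1+r$ smooth, non-decreasing, constant on $[0,K_0^2]$ and affine for large $r$. The order conditions of [12] are used there in the form (2.1), together with equality in (2.2).

The *type* of Player $i$ is $y_i=(\theta_i,\iota_i)\in\mathsf Y:=[0,1)^2$. The signal $\iota_i$ does not enter the payoff, but it may carry information about the opponent's type.

**Assumption 2.3.** The pair $(y_1,y_2)$ is independent of $\mathcal F$. Its law $m$ has a density $\phi$ with respect to the product $m_1\otimes m_2$ of its marginals, and
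$$K^{-1}\le\phi\le K\quad\text{for some }K\ge1.\tag{2.4}$$

Independent types satisfy (2.4), and so do finitely many types with full support. A player whose cost is commonly known is covered by adding $\theta_i$ to that cost and taking $\theta_i\equiv0$.

### 2.2 Notations and strategies

Player $i$ observes an arbitrary subfiltration $\mathbb G^i$ of $\mathbb F$. He also has an independent randomization device $\zeta_i$, uniform on $[0,1]$. We use the following notation.

- We put $z_i:=(y_i,\zeta_i)\in\mathsf Z:=\mathsf Y\times[0,1]$. The law of $z=(z_1,z_2)$ is $\mu$, with marginals $\mu_1,\mu_2$.
- The game is played on $\hat\Omega:=\Omega\times\mathsf Z^2$ under $\hat{\mathbb P}:=\mathbb P\otimes\mu$. The filtration $\hat{\mathbb F}$ is the usual augmentation of $(\mathcal F_t\otimes\mathcal B(\mathsf Z^2))_t$, and $\hat{\mathcal G}^i_t:=\mathcal G^i_t\otimes\sigma(z_i)$.
- A *schedule* of Player 1 is a finite sequence $u=(\tau_j,\beta_j)_{j=1}^N$ with $0\le\tau_1\le\dots\le\tau_N<T$. These form a Borel space $\mathcal U$, and the schedules of Player 2 form $\mathcal A$.
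- We write $u_{[0,t]}$ and $u_{[0,t)}$ for restrictions in time. A random schedule is *adapted* to a filtration if the process $u_{[0,t]}$ is.
- A *play* is a pair $\pi=(u,\alpha)$ of $\hat{\mathbb F}$-adapted schedules.

Simultaneous interventions of the two players are executed in a fixed order of priority. Either order is allowed, so the setting is symmetric in the players. A play determines a unique solution $X=X^\pi$ of (1.1), and we set
$$
L^\pi_t:=\exp\Big(\int_0^th(s,X_s)\cdot dW_s-\frac12\int_0^t|h(s,X_s)|^2ds\Big),\qquad d\mathbb P^\pi:=L^\pi_T\,d\hat{\mathbb P},\qquad J(\pi):=\mathbb E^\pi[\Phi^\pi].\tag{2.5}
$$
The usual strong formulation is the case $h=0$. In general, a player who sees a component of $W$ observes the corresponding component of $h(t,X_t)$ in white noise.

If two plays have the same interventions strictly before a stopping time $\rho$, their states agree before $\rho$. Hence
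$$\mathbb P^\pi=\mathbb P^{\pi'}\quad\text{on }\hat{\mathcal F}_{\rho\wedge T}.\tag{2.6}$$
Lemma A.1 provides a random variable $\Psi^\pi$ that dominates $|R^\pi|$ and the cost of each single intervention, whatever the cost levels. It satisfies
$$\mathbb E^\pi[(\Psi^\pi)^2]\le C_0^2,\tag{2.7}$$
with $C_0$ independent of $\pi$ and $m$. Thus $J(\pi)$ is well defined in $[-\infty,\infty]$ when $N$ or $M$ is bounded.

**Definition 2.4.** A *strategy* of Player 1 is a map $\mathbf u$ from $\mathcal A$ to the $\hat{\mathbb G}^1$-adapted schedules such that $\mathbf u(\alpha)_{[0,t]}=\mathbf u(\alpha')_{[0,t]}$ whenever $\alpha_{[0,t]}=\alpha'_{[0,t]}$. It has *budget* $k$ if it never makes more than $k$ interventions.

It is *simple* if it acts only at finitely many deterministic dates $t_i$, at most once per date and with impulses from a finite set, and if its decision at $t_i$ is a $\hat{\mathcal G}^1_{t_i}\otimes\mathcal B(\mathcal A)$-measurable function of $(\hat\omega,\alpha_{[0,t_i)})$. Strategies $\boldsymbol\alpha$ of Player 2 are defined symmetrically.

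If one of two strategies is simple, induction over its dates gives a unique play with $u=\mathbf u(\alpha)$ and $\alpha=\boldsymbol\alpha(u)$ pointwise. We write $J(\mathbf u,\boldsymbol\alpha)$ for its payoff and define
$$
\underline v:=\sup_{\mathbf u\text{ simple}}\ \inf_{\boldsymbol\alpha}J(\mathbf u,\boldsymbol\alpha),\qquad \bar v:=\inf_{\boldsymbol\alpha\text{ simple}}\ \sup_{\mathbf u}J(\mathbf u,\boldsymbol\alpha).
$$
Clearly $\underline v\le\bar v$. Equality is a strong requirement: each player must secure the value with a simple strategy, against an opponent who can react instantly and without a budget. It implies the same value in every intermediate class of strategies for which plays are defined.

Imposing the budgets $k$ and $l$ on Players 1 and 2 defines $\underline v^{k,l}\le\bar v^{k,l}$. By Proposition 3.2 these coincide, and we denote them by $v^{k,l}$.

### 2.3 Main result

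Let $\underline\theta_i$ be the minimum of the support of $\theta_i$, and put
$$
p:=m(\theta_1=\underline\theta_1,\ \theta_2=\underline\theta_2),\qquad S:=2\inf_{c\in\mathbb R}\ \sup_\pi\mathbb E^\pi|R^\pi-c|,
$$
where the supremum is over plays that do not depend on $z$. We have $S\le2C_0$. If $R$ takes values in an interval, $S$ is at most its length. By (2.4), $p=0$ if and only if, for at least one $i$, the law of $\theta_i$ has no atom at $\underline\theta_i$.

**Theorem 2.5.** *Under Assumptions 2.1–2.3,*
$$0\le\bar v-\underline v\le Sp.$$
*If $p=0$, the game has a value $v$, and $v^{k,l}\to v$ as $k\wedge l\to\infty$, uniformly over the filtrations $\mathbb G^1,\mathbb G^2$. If the law of $\theta_i$ has no atoms at all, then Player $i$ has $\varepsilon$-optimal simple strategies that do not use $\zeta_i$, for every $\varepsilon>0$.*

**Theorem 2.6.** *For every law $m$ and every $\varepsilon>0$, there is a one-dimensional game with deterministic dynamics, satisfying Assumptions 2.1 and 2.2, for which $S=1$ and $\bar v-\underline v\ge p-\varepsilon$.*

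**Corollary 2.7.** *Let $m$ satisfy Assumption 2.3. Every game satisfying Assumptions 2.1 and 2.2 has a value if and only if $p=0$.*

The next result concerns a game in which the cost level of Player 1 is a known constant. Fix the coefficients, the filtrations and the law of $y_2$. For a law $\mathfrak m$ on $[0,1)$, write $\underline v(\mathfrak m)$ and $\bar v(\mathfrak m)$ for the values when $\theta_1\sim\mathfrak m$ is independent of $y_2$ and $\iota_1=0$. Write $v(\mathfrak m)$ when they coincide.

**Theorem 2.8.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta^\circ\in(0,1)$. A number is the limit of $v(\mathfrak m_n)$, for some atomless laws $\mathfrak m_n$ converging weakly to $\delta_{\theta^\circ}$, if and only if it lies in $[\underline v(\delta_{\theta^\circ}),\bar v(\delta_{\theta^\circ})]$.*

**Example 2.9.** Take a classical stochastic differential game in which both players control the drift and the volatility, with compact action sets, Lipschitz coefficients and continuous rewards of polynomial growth. Suppose that each change of action costs a positive fee. Adjoin the two current actions to the state, and let an impulse reset a player's action. Assumptions 2.1 and 2.2 then hold, with $V$ a sum of functions of the three blocks of the state.

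So the game has a value as soon as one fee is private, independent of everything else, and has a bounded law with no atom at its strictly positive lower end. The volatility may degenerate and the Isaacs condition may fail.

## 3 Truncations of the game

Assumptions 2.1 and 2.2 are in force from now on. The bound (2.4) is not used in this section.

### 3.1 A discrete game

Fix $n\ge1$ and put $t_i:=iT/n$. Choose finite $1/n$-nets $U_n\subset U$ and $A_n\subset A$, and adjoin the symbol $\emptyset$ (no intervention) to obtain $\bar U_n$ and $\bar A_n$. At each of the dates $t_0,\dots,t_{n-1}$, the players simultaneously choose moves in $\bar U_n$ and $\bar A_n$. We identify a sequence of moves with the corresponding schedule.

A *rule* $r$ of Player 1 consists of $\mathcal G^1_{t_i}$-measurable moves $r_i(\omega;e_0,\dots,e_{i-1})\in\bar U_n$, where $e_0,\dots,e_{i-1}$ are the opponent's earlier moves. It has budget $k$ if it makes at most $k$ interventions against every sequence of moves. A *mixed rule* is a family of rules $r[z_1]$, with $r_i$ measurable for $\mathcal G^1_{t_i}\otimes\mathcal B(\mathsf Z)$. Rules and mixed rules $s$ of Player 2 are defined likewise.

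Two rules generate a play on $\Omega$. We write $\mathbb P^{r,s}$ and $\mathbb E^{r,s}$ for its measure and expectation, and $\mathcal J(\theta_1,\theta_2;r,s)$ for its payoff at given cost levels. A play $\pi$ of the discrete game takes finitely many values $w$. Pathwise uniqueness, applied date by date, gives $L_T^\pi\Phi^\pi=\sum_w\mathbf 1_{\{\pi=w\}}L_T^w\Phi^w$. Hence the payoff of two mixed rules is
$$J(r,s)=\int\mathcal J(\theta_1,\theta_2;r[z_1],s[z_2])\,\mu(dz).\tag{3.1}$$
Since costs are positive, the rule $\emptyset$ that never intervenes satisfies
$$\mathcal J(\theta_1,\theta_2;\emptyset,s)\ge-C_0,\qquad \mathcal J(\theta_1,\theta_2;r,\emptyset)\le C_0.\tag{3.2}$$

**Lemma 3.1.** *The discrete game with budgets $k,l$ has a saddle point in mixed rules. Its value $v_n^{k,l}$ lies in $[-C_0,C_0]$, increases with $k$ and decreases with $l$.*

*Proof.* Given a mixed rule $r$, let $q_i(\omega,y_1;b_0,\dots,b_i,e_0,\dots,e_{i-1})$ be the probability over $\zeta_1$ that $r$ makes the moves $b_0,\dots,b_i$ against $e_0,\dots,e_{i-1}$. Then:

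- $q_i$ is non-negative and $\mathcal G^1_{t_i}\otimes\mathcal B(\mathsf Y)$-measurable;
- $\sum_{b_i}q_i=q_{i-1}$, where $q_{-1}:=1$;
- $q_i=0$ if more than $k$ of the moves $b_0,\dots,b_i$ are interventions.

Conversely, a family with these properties almost surely comes from a mixed rule with budget $k$. Split $\zeta_1$ into $n$ independent uniform variables, and choose $b_i$ with probability $q_i/q_{i-1}$. Choose $\emptyset$ if these ratios do not form a probability vector or the budget is exhausted.

These families form a closed, bounded, convex subset of a finite product of $L^2$-spaces, which is therefore weakly compact. The same holds for the families $q'$ of Player 2. The payoff is
$$\sum_w\hat{\mathbb E}\big[q_{n-1}(w)\,q'_{n-1}(w)\,L^w_T\Phi^w\big].$$
It is affine and weakly continuous in each variable, since $q,q'$ are bounded and $L_T^w\Phi^w\in L^2$. By Sion's theorem [13], a separately affine and separately continuous function on a product of compact convex sets has a saddle point. The remaining claims follow from (3.2) and the nesting of the budgets. ∎

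**Proposition 3.2.** *For all $k,l$, we have $\underline v^{k,l}=\bar v^{k,l}=\lim_{n\to\infty}v_n^{k,l}$.*

*Proof.* Given $\alpha=(\eta_j,e_j)_{j=1}^M\in\mathcal A$, let $\tilde\eta_j$ be the first multiple of $T/n$ that is strictly larger than both $\eta_j$ and $\tilde\eta_{j-1}$, where $\tilde\eta_0:=0$. Let $\tilde e_j\in A_n$ be a nearest point to $e_j$, chosen measurably. Then $\eta_j<\tilde\eta_j\le\eta_j+jT/n$. The pairs $(\tilde\eta_j,\tilde e_j)$ with $\tilde\eta_j<T$ form a sequence of moves $\lceil\alpha\rceil$. Its move at $t_i$ depends only on $\alpha_{[0,t_i)}$.

A mixed rule $r$ with budget $k$ induces a simple strategy $\mathbf u^r$ with budget $k$: play $r$ against $\lceil\alpha\rceil$. A strategy $\boldsymbol\alpha$ with budget $l$ induces a mixed rule $s$: against the sequence of moves $b$, play $\lceil\boldsymbol\alpha(b)\rceil$. By non-anticipativity, its move at $t_i$ depends only on $b_0,\dots,b_{i-1}$ and is $\hat{\mathcal G}^2_{t_i}$-measurable. It has budget $l$.

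If $(u,\alpha)$ is the play of $(\mathbf u^r,\boldsymbol\alpha)$, then $(u,\lceil\alpha\rceil)$ is the play of $(r,s)$. Put $\tilde\alpha:=(\tilde\eta_j\wedge T,\tilde e_j)_{j=1}^M$. By (2.3), deleting the interventions of $\tilde\alpha$ at time $T$ does not increase the payoff. Lemma A.3 therefore gives
$$J(r,s)\le J(u,\tilde\alpha)\le J(\mathbf u^r,\boldsymbol\alpha)+o_{k,l}\big((1+lT)/n\big).\tag{3.3}$$
Taking $r$ optimal yields $\underline v^{k,l}\ge\limsup_nv_n^{k,l}$. By symmetry, $\bar v^{k,l}\le\liminf_nv_n^{k,l}$. Since $\underline v^{k,l}\le\bar v^{k,l}$, the claim follows. ∎

### 3.2 Removing one budget at a time

**Proposition 3.3.** *For each $k$, there are numbers $\varepsilon_k(l)\to0$ as $l\to\infty$, independent of $m$, such that every simple $\mathbf u$ with budget $k$ satisfies*
$$\inf_{\boldsymbol\alpha}J(\mathbf u,\boldsymbol\alpha)\ge\inf_{\boldsymbol\alpha\text{ with budget }l}J(\mathbf u,\boldsymbol\alpha)-\varepsilon_k(l).\tag{3.4}$$
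*Moreover,*
$$\underline v=\sup_k\lim_{l\to\infty}v^{k,l},\qquad\bar v=\inf_l\lim_{k\to\infty}v^{k,l},\tag{3.5}$$
*and the inner limits are uniform in $m$.*

*Proof.* Doing nothing holds the payoff below $C_0$, so we need only consider strategies $\boldsymbol\alpha$ whose play $\pi$ against $\mathbf u$ has $J(\pi)\le C_0$. Then $\mathbb E^\pi[\Lambda_2]\le(2+k)C_0$. By Lemma A.2 with $g=\chi(\cdot,0)$, the probability $\mathbb P^\pi(M>l)$ tends to zero as $l\to\infty$, uniformly in $\pi$ and $m$.

Let $\pi'$ be the play obtained when $\boldsymbol\alpha$ is stopped after its $l$-th intervention. The two plays agree until intervention number $l+1$ of Player 2 in $\pi$. Let $\rho$ be its time, with $\rho=\infty$ if there is none. The costs of Player 2 in $\pi'$ are part of his costs in $\pi$, and they are known at $\rho\wedge T$. Hence (2.6) gives $\mathbb E^{\pi'}[\Lambda_2^{\pi'}]\le\mathbb E^\pi[\Lambda^\pi_2]$.

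The terms $R-\Lambda_1$ of the two plays coincide on $\{\rho=\infty\}$, and each is bounded by $(1+k)\Psi$. By (2.6) and (2.7),
$$J(\pi')\le J(\pi)+2(1+k)C_0\,\mathbb P^\pi(M>l)^{1/2}.$$
This proves (3.4). So the best guarantee of a simple strategy with budget $k$ lies between $v^{k,l}-\varepsilon_k(l)$ and $v^{k,l}$. Every simple strategy has a finite budget, which gives the first formula in (3.5). The second follows by symmetry. ∎

## 4 A truncation that is uniform in the opponent's budget

The error in Proposition 3.3 depends on the opponent's budget, so that proposition cannot interchange the limits in (3.5). The following estimate has no such dependence.

**Proposition 4.1.** *Let Assumptions 2.1–2.3 hold. For every $\varepsilon>0$, there is an $l_0$, independent of $\mathbb G^1$ and $\mathbb G^2$, such that*
$$v_n^{k,l_0}\le v_n^{k,l'}+Sp+\varepsilon\qquad\text{for all }n,k,l'.$$

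We prove it in Section 5. To derive its consequences, we also need a modulus of continuity in the cost level. With $X^*$ as in the appendix, let
$$
\varpi(\delta):=\sup_\pi\mathbb E^\pi\Big[\sup\big\{|\ell(t,x,b,\theta)-\ell(t,x,b,\theta')|:\ t\le T,\ |x|\le X^*,\ b\in U,\ |\theta-\theta'|\le\delta\big\}\Big].
$$
By continuity of $\ell$ and Lemma A.1, $\varpi$ is bounded and $\varpi(0+)=0$. If the rule $r$ has budget $k$, then
$$\mathcal J(\theta_1,\theta_2;r,s)\ge\mathcal J(\theta_1',\theta_2;r,s)-k\,\varpi\big((\theta_1-\theta_1')^+\big).\tag{4.1}$$

*Proof of Theorem 2.5.* Let $n\to\infty$ and then $l'\to\infty$ in Proposition 4.1. By (3.5) and monotonicity in $l$,
$$v^{k,l}\le\underline v+Sp+\varepsilon\qquad\text{for all }k\text{ and all }l\ge l_0.$$
Letting $k\to\infty$ gives $\bar v\le\underline v+Sp+\varepsilon$, which proves the bound on the gap. By symmetry, $v^{k,l}\ge\bar v-Sp-\varepsilon$ for all $l$ and all large $k$. When $p=0$, these two inequalities give the stated uniform convergence.

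Now suppose that $\theta_1$ is atomless; the case of Player 2 is symmetric. By (3.3)–(3.5), we can fix $k$, then $l$, then $n$, with the following property. If a mixed rule $r$ with budget $k$ guarantees $v_n^{k,l}-\varepsilon$ against budget $l$, then $\mathbf u^r$ guarantees $v-2\varepsilon$ against all strategies. It remains to find such a rule that does not use $\zeta_1$.

Let $r$ be optimal, and divide $\mathsf Y$ into dyadic squares of side $\delta$. Let $\phi_\delta$ be the conditional expectation of $\phi$ under $m_1\otimes m_2$, given $y_2$ and the square containing $y_1$. By martingale convergence, $\phi_\delta\to\phi$ in $L^1$.

Since $m_1$ is atomless, there is a Borel map $F:\mathsf Y\to\mathsf Z$ that transports $m_1|_Q$ onto $m_1|_Q\otimes\mathrm{Leb}$ for each square $Q$. When the types have density $\phi_\delta$, the pairs $(F(y_1),y_2)$ and $(z_1,y_2)$ have the same law. By (4.1) and the bound $|\mathcal J|\le(1+k+l)C_0$, the rule $r[F(y_1)]$ guarantees
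$$v_n^{k,l}-k\,\varpi(\delta)-2(1+k+l)C_0\|\phi-\phi_\delta\|_{L^1}.$$
It suffices to take $\delta$ small. ∎

*Proof of Theorem 2.8.* Let $(\theta,\theta')$ be a coupling of two laws $\mathfrak m$ and $\mathfrak m'$. A player with level $\theta$ can draw $\theta'$ from its conditional law and follow a rule that is optimal for $\mathfrak m'$. By (4.1) and Proposition 3.2,
$$v^{k,l}(\mathfrak m)\ge v^{k,l}(\mathfrak m')-k\,E\big[\varpi((\theta-\theta')^+)\big].$$
Thus $v^{k,l}$ is weakly continuous in $\mathfrak m$ and decreasing for the stochastic order. By Proposition 3.3, $\underline v$ is lower semicontinuous, $\bar v$ is upper semicontinuous, and both are decreasing. Hence every limit of $v(\mathfrak m_n)$ lies in the stated interval.

Conversely, for small $\delta>0$ and $t\in[0,1]$, let $\mathfrak m^{t,\delta}$ be uniform on $[\theta^\circ-t\delta,\ \theta^\circ+(1-t)\delta]$. By Theorem 2.5 and the two semicontinuities, $t\mapsto v(\mathfrak m^{t,\delta})$ is well defined and continuous. It is at most $\underline v(\delta_{\theta^\circ})$ at $t=0$ and at least $\bar v(\delta_{\theta^\circ})$ at $t=1$. So it takes every value in the interval, for every small $\delta$. ∎

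## 5 Proof of Proposition 4.1

### 5.1 Stopping a rule

Let $[s]_l$ be the rule $s$ stopped after its own $l$-th intervention, and define $[r]_k$ likewise. Let $r^{(l)}$ follow $r$ up to and including the date of the *opponent's* $l$-th intervention, and do nothing afterwards. This is a rule because interventions are observed. For mixed rules, these operations are applied for each $z_i$. Put $Q_l(r,s):=\mathbb P^{r,s}(M\ge l)$.

**Lemma 5.1.** *For all rules $r,s$, all cost levels and all $k,l\ge1$,*
$$\mathcal J(\theta_1,\theta_2;r,[s]_l)\le\mathcal J(\theta_1,\theta_2;r^{(l)},s)+\min\big\{S,\ 2C_0\sqrt{Q_l(r,s)}\big\},\tag{5.1}$$
$$Q_l(r,s)=\mathbb P^{r,[s]_l}(M\ge l)\le\mathbb P^{r,[s]_l}(N\ge k)+\mathbb P^{[r]_k,s}(M\ge l).\tag{5.2}$$

*Proof.* Let $\pi$ and $\pi'$ be the plays of $(r,[s]_l)$ and $(r^{(l)},s)$. Both agree with the play of $(r,s)$ up to and including the date $\rho$ of Player 2's $l$-th intervention. By (2.6), the event $E:=\{\rho<\infty\}$ has probability $Q_l(r,s)$ in all three plays. The costs paid up to $\rho$ have the same expectation in $\pi$ and $\pi'$.

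After $\rho$, only Player 1 pays in $\pi$, and only Player 2 pays in $\pi'$. Hence, for every $c\in\mathbb R$, the payoff of $\pi$ exceeds that of $\pi'$ by at most
$$\mathbb E^\pi[(R^\pi-c)\mathbf 1_E]-\mathbb E^{\pi'}[(R^{\pi'}-c)\mathbf 1_E].$$
Optimizing over $c$ gives the bound $S$. Taking $c=0$ and using (2.7) gives the other bound in (5.1).

The plays of $(r,[s]_l)$ and $([r]_k,s)$ agree up to and including the first date at which Player 1 has made $k$ interventions or Player 2 has made $l$. If $M\ge l$ and $N<k$ in the first play, then Player 2 reaches $l$ at that date. The latter event has the same probability in the second play, where it implies $M\ge l$. This proves (5.2). ∎

### 5.2 Paying for the truncation

Fix $\varepsilon\in(0,1)$. We choose constants in the following order. None depends on $n$, $k$, $l'$ or the players' filtrations.

(a) Choose $\underline\theta_i<\hat\theta_i<\bar\theta_i<1$ with $\mu(\theta_1<\bar\theta_1,\ \theta_2<\bar\theta_2)\le p+\varepsilon$. Define the strictly positive functions
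$$g_1:=\ell(\cdot,\bar\theta_1)-\ell(\cdot,\hat\theta_1),\qquad g_2:=\chi(\cdot,\bar\theta_2)-\chi(\cdot,\hat\theta_2).$$

(b) Put $C_\varepsilon:=C_0^2/\varepsilon$ and $\varepsilon':=\varepsilon/C_\varepsilon$. Choose $\kappa>0$ so that Lemma A.2 holds with error $\varepsilon'$ for each of $g_1$, $g_2$ and $\chi(\cdot,0)$. Choose an integer $H\ge3C_0/(\kappa\varepsilon')$.

(c) Choose $\delta\in(0,\varepsilon]$ with $3K^4C_0C_\varepsilon H\delta/\kappa\le\varepsilon$. Then choose $c_i\in[\underline\theta_i,\hat\theta_i]$ with
$$a_i:=\mu(\theta_i\le c_i)>0,\qquad\mu(\theta_i<c_i)\le\delta.$$
If $\underline\theta_i$ is an atom, take $c_i=\underline\theta_i$. Otherwise take $c_i$ slightly larger.

(d) Choose an integer $k_0$ so large that $\lambda:=K^3C_\varepsilon/(\kappa a_2k_0)$ satisfies $\lambda\le1$ and $6\lambda C_0/a_1\le\varepsilon$. Set $l:=l_0:=Hk_0$.

Now fix $n,k,l'$. Let $s$ be an optimal mixed rule of Player 2 for the budgets $(k,l')$, and write $v_*:=v_n^{k,l'}$ and $s':=[s]_l$.

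**Step 1: The new rule.** Let $\bar\nu:=\mu(\,\cdot\mid\theta_1\le c_1)$, and let $\nu$ be its second marginal. Thus $\nu$ is the law of the opponent faced by the cheap types of Player 1. By (2.4),
$$K^{-1}\mu_2\le\nu\le K\mu_2.\tag{5.3}$$
Using his randomization device, Player 2 plays the following mixed rule $\hat s$.

- With probability $1-\lambda$, he follows $s'[z_2]$, with a fresh copy of the device.
- With probability $\lambda$, if $\theta_2\le c_2$, he draws an independent $z_2'$ from $\nu$ and follows $s'[z_2']$. If $\theta_2>c_2$, he does nothing.

This mixed rule has budget $l$. Let $r$ be any mixed rule of Player 1 with budget $k$. By (3.1) and (3.2),
$$J(r,\hat s)\le(1-\lambda)J(r,s')+\lambda C_0+\lambda\int_{\{\theta_2\le c_2\}}I(z)\,\mu(dz),\tag{5.4}$$
where
$$I(z):=\int\mathcal J(\theta_1,\theta_2;r[z_1],s'[z_2'])\,\nu(dz_2').$$
Put $Q(z):=Q_l(r[z_1],s[z_2])$. By (5.1) and the optimality of $s$,
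$$J(r,s')\le J(r^{(l)},s)+\Delta\le v_*+\Delta,\qquad\Delta:=\int\min\{S,2C_0\sqrt Q\}\,d\mu.\tag{5.5}$$

We compare the loss $\Delta$ with the savings from imitation. For the play of $(r[z_1],s'[z_2])$, define
$$d_1(z_1,z_2):=\mathbb E^{r[z_1],s'[z_2]}\Big[\sum_{j\le N}g_1(\tau_j,X^{1,j},\beta_j)\Big],\qquad d_2(z_1,z_2):=\mathbb E^{r[z_1],s'[z_2]}\Big[\sum_{j\le M}g_2(\eta_j,X^{2,j},e_j)\Big],$$
and set
$$d:=\mathbf 1_{\{\theta_1\ge\bar\theta_1\}}d_1+\mathbf 1_{\{\theta_2\ge\bar\theta_2\}}d_2,\qquad D:=\int_{\{\theta_1\ge c_1\}}d(z_1,z_2)\,\mu(dz).$$

**Step 2: The savings.** Let $r_0$ be any rule with budget $k$. Consider the mixed rule that uses $r_0^{(l)}$ when $\theta_1\le c_1$ and does nothing otherwise. It earns at most $v_*\le C_0$ against $s$. By (3.2), the types with $\theta_1\le c_1$ contribute at most $2C_0$ to this payoff. Dividing by $a_1$ and using (5.1), we obtain
$$\int\mathcal J(\theta_1',\theta_2';r_0,s'[z_2'])\,\bar\nu(dz')\le\frac{2C_0}{a_1}+S\le\frac{4C_0}{a_1}.\tag{5.6}$$

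Fix $z$ with $\theta_1\ge c_1$ and $\theta_2\le c_2$, and let $z'$ satisfy $\theta_1'\le c_1$. We compare the levels $(\theta_1,\theta_2)$ with $(\theta_1',\theta_2')$ in the play of $(r[z_1],s'[z_2'])$. The play itself is unaffected by this change of levels.

Player 1 pays at least as much at level $\theta_1$ as at level $\theta_1'$. If $\theta_1\ge\bar\theta_1$, he pays at least $g_1$ more per intervention. If $\theta_2'\ge c_2$, Player 2 pays no more at level $\theta_2$ than at level $\theta_2'$. If $\theta_2'\ge\bar\theta_2$, he pays at least $g_2$ less per intervention. If $\theta_2'<c_2$, his expected extra cost is at most $lC_0$. Therefore
$$\mathcal J(\theta_1,\theta_2;r[z_1],s'[z_2'])\le\mathcal J(\theta_1',\theta_2';r[z_1],s'[z_2'])-d(z_1,z_2')+lC_0\mathbf 1_{\{\theta_2'<c_2\}}.$$
Integrate with respect to $\bar\nu(dz')$. Using (5.6) with $r_0=r[z_1]$, and then (5.3), gives
$$I(z)\le\frac{4C_0}{a_1}+K\delta lC_0-K^{-1}\int d(z_1,z_2')\,\mu_2(dz_2').$$

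On the remaining set $\{\theta_1<c_1,\ \theta_2\le c_2\}$, we use the crude bound $I(z)\le(1+l)C_0\le2lC_0$. This set has $\mu$-measure at most $K\delta a_2$. Finally, (2.4) gives $\mu\ge K^{-1}\mu_1\otimes\mu_2$ and $\mu_1\otimes\mu_2\ge K^{-1}\mu$. Hence
$$\int_{\{\theta_2\le c_2\}}I\,d\mu\le\frac{4C_0}{a_1}+3KC_0\delta la_2-K^{-3}a_2D.\tag{5.7}$$

Insert (5.5) and (5.7) in (5.4), and use $v_*\ge-C_0$:
$$J(r,\hat s)\le v_*+\Delta+\frac{6\lambda C_0}{a_1}+3KC_0\delta\,\lambda la_2-K^{-3}\lambda a_2D.$$
By (d), $\lambda la_2=K^3C_\varepsilon H/\kappa$. This number was fixed before $\delta$, so (c) and (d) give
$$J(r,\hat s)\le v_*+\Delta+2\varepsilon-\frac{C_\varepsilon}{\kappa k_0}D.\tag{5.8}$$

**Step 3: The loss.** Use the bound $S$ on the sets $\{\theta_1<\bar\theta_1,\ \theta_2<\bar\theta_2\}$ and $\{\theta_1<c_1\}$. Elsewhere use $2C_0\sqrt Q\le\varepsilon+C_\varepsilon Q$. This gives
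$$\Delta\le S(p+2\varepsilon)+\varepsilon+C_\varepsilon\int_{\{\theta_1\ge c_1\}}\big(\mathbf 1_{\{\theta_1\ge\bar\theta_1\}}+\mathbf 1_{\{\theta_2\ge\bar\theta_2\}}\big)Q\,d\mu.\tag{5.9}$$
By (5.2), Lemma A.2 and $l\ge k_0$, we have the two bounds
$$Q\le\varepsilon'+\frac{d_2}{\kappa k_0},\qquad Q\le\varepsilon'+\frac{d_1}{\kappa k_0}+\mathbb P^{[r[z_1]]_{k_0},\,s[z_2]}(M\ge l).$$

The mixed rule $[r]_{k_0}$ still has budget $k$, so $J([r]_{k_0},s)\le v_*\le C_0$. It makes at most $k_0$ interventions. Hence the expected cost of Player 2 against it is at most $(2+k_0)C_0\le3k_0C_0$. Lemma A.2 with $g=\chi(\cdot,0)$ now gives
$$\int\mathbb P^{[r[z_1]]_{k_0},\,s[z_2]}(M\ge l)\,\mu(dz)\le\varepsilon'+\frac{3k_0C_0}{\kappa l}\le2\varepsilon'.$$
The integral in (5.9) is thus at most $4\varepsilon'+D/(\kappa k_0)$, and
$$\Delta\le S(p+2\varepsilon)+5\varepsilon+\frac{C_\varepsilon}{\kappa k_0}D.\tag{5.10}$$

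**Step 4: Conclusion.** The terms containing $D$ in (5.8) and (5.10) cancel. We are left with
$$J(r,\hat s)\le v_*+Sp+(2S+7)\varepsilon.$$
The mixed rule $\hat s$ has budget $l_0$ and does not depend on $r$. Since $\varepsilon$ was arbitrary, Proposition 4.1 follows. ∎

## 6 Games without a value

### 6.1 Proof of Theorem 2.6

Take $T=1$, $x_0=-1$, $a=\sigma=h=0$, $U=A=\{0\}$ and
$$\xi=\gamma=-2x,\qquad f(x)=x^+\wedge1,\qquad\psi=0.$$
Each intervention flips the state between $-1$ and $1$, and $R$ is the time spent at $1$. Thus $S=1$. For $c\in(0,1)$ and $n\ge1$, let
$$\ell(\theta_1):=c\,e^{n(\theta_1-\underline\theta_1)},\qquad\chi(\theta_2):=c\,e^{n(\theta_2-\underline\theta_2)}.$$
Assumptions 2.1 and 2.2 hold, with $V(x)=1+x^2$. Almost surely $\ell\ge c$ and $\chi\ge c$.

Suppose that Player 1, when $\theta_1=\underline\theta_1$, flips at time $0$ and immediately answers every flip of his opponent. Then $R=1$ and $\Phi=1-c+M(\chi-c)\ge1-c$. When $\theta_1\ne\underline\theta_1$ he does nothing, and $\Phi\ge0$. Hence
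$$\bar v\ge(1-c)\,m(\theta_1=\underline\theta_1).$$

Suppose next that Player 2, when $\theta_2=\underline\theta_2$, immediately answers every flip. Then $R=0$ and $\Phi=N(c-\ell)\le0$. When $\theta_2\ne\underline\theta_2$ he does nothing, and $\Phi\le(1-\ell)^+$. Hence
$$\underline v\le m\big(\ell(\theta_1)<1,\ \theta_2\ne\underline\theta_2\big).$$
As $n\to\infty$, the right-hand side tends to $m(\theta_1=\underline\theta_1)-p$. Taking $c$ small and then $n$ large proves the theorem. Together with Theorem 2.5, this also proves Corollary 2.7. ∎

**Remark 6.1.** Neither part of Assumption 2.3 can simply be omitted. Consider the same dynamics, with $c<1/2$ and $\theta_1$ uniform on $[0,1)$.

i) Let $\theta_2=\theta_1$ and $\ell=\chi=c(1+\theta_1)$. The types are independent of the noise, but (2.4) fails.

ii) Let $\theta_2\equiv0$, and let $B\in\{0,1\}$ be a random variable that nobody observes, with $P(B=1\mid\theta_1)=(1+\theta_1)/3$. Take $\ell=c(4+\theta_1)/3$ and $\chi=c(1+B)+\theta_2$. Now (2.4) holds, but $\theta_1$ is correlated with a coefficient.

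In both cases $p=0$, and the conditional expectation of $\chi-\ell$ given $z$ is zero. If all types answer every flip, as above, we obtain $\underline v\le0$ and $\bar v\ge1-2c$.

### 6.2 The no-free-loop condition

Assumption 2.3 of [12], which is also Assumption 2.6 of [11], requires the following. For each time $t$ and each ball, there are $h_1(t),h_2(t)>0$ with this property: every string of interventions at time $t$ that starts in the ball and ends within $h_1(t)$ of its starting point has net cost at least $h_2(t)$ in absolute value. Unlike the condition for finitely many modes in [5], it is not restricted to simple loops.

**Proposition 6.2.** *Let $\ell$ and $\chi$ be continuous and non-negative, and suppose that $|\Xi_{t,b}(x)|\vee|\Gamma_{t,e}(x)|\le K_0\vee|x|$. Then the condition just described fails.*

*Proof.* Fix $t$, $b$ and $e$, and start at the origin with a balance of zero. When the balance is non-positive, apply $\Xi_{t,b}$ and add its cost to the balance. Otherwise apply $\Gamma_{t,e}$ and subtract its cost. The states $x_j$ stay in the ball of radius $K_0$. The balances $B_j$ are therefore bounded by the largest cost on that ball.

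By compactness, there are $i<j$ with $|x_j-x_i|\le h_1(t)$ and $|B_j-B_i|<h_2(t)$. The string of interventions from $i$ to $j$ violates the condition. ∎

The game of Section 6.1 with constant costs $\ell=\chi=c<1$ satisfies all the other assumptions of [12], as written there. The two answering strategies are non-anticipative in the sense of [12]. They show that the upper value defined there is at least $1-c$, while the lower value is at most $0$. So the no-free-loop condition cannot be deleted from the main theorem of that paper.

## Appendix A. Estimates for the state and the payoff

In this appendix, plays may also contain interventions at time $T$. Put $X_{0-}:=x_0$ and
$$X^*:=\sup_{t\le T}\big(V(X_{t-})\vee V(X_t)\big)^{1/2},\qquad\Psi^\pi:=(1+T)\bar C(1+X^*)^{\bar q}.$$
Interventions do not increase $V$. Hence $X^*$ bounds every state that is visited, including those between simultaneous interventions.

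**Lemma A.1.** *All moments of $X^*$, $L_T^\pi$ and $\Psi^\pi$ under $\hat{\mathbb P}$ are bounded uniformly in $\pi$ and $m$. Consequently, the same holds for $X^*$ and $\Psi^\pi$ under $\mathbb P^\pi$, and $\mathbb P^\pi(E)\le C\,\hat{\mathbb P}(E)^{1/2}$ for all events $E$.*

*Proof.* We have $|\nabla V(x)|\le C(1+|x|)$ and $1+|x|^2\le V(x)\le C(1+|x|^2)$. For $q\ge1$, apply Itô's formula and discard the jumps, which are non-positive:
$$V^q(X_t)\le V^q(x_0)+C\int_0^tV^q(X_s)ds+\int_0^tZ_s\cdot dW_s,\qquad|Z_s|\le CV^q(X_s).$$
Localization and Grönwall's lemma bound $\sup_t\hat{\mathbb E}[V^q(X_t)]$. Doob's inequality, with this bound for the exponent $2q$, then bounds $\hat{\mathbb E}[(X^*)^{2q}]$. The moments of $L_T^\pi$ are bounded because $h$ is bounded. The rest follows from the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Let $g(\omega,t,x,e)$ be measurable, strictly positive and continuous in $(t,x,e)$. For each $\varepsilon>0$, there is a $\kappa>0$, independent of $m$, such that for all plays and all $l\ge1$,*
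$$\mathbb P^\pi(M\ge l)\le\varepsilon+\frac1{\kappa l}\,\mathbb E^\pi\Big[\sum_{j\le M}g(\eta_j,X^{2,j},e_j)\Big].$$
*The same holds for the interventions of Player 1.*

*Proof.* By Lemma A.1, choose $R_0$ with $\mathbb P^\pi(X^*>R_0)\le\varepsilon/2$ for all $\pi$. The minimum of $g$ over $[0,T]\times\{|x|\le R_0\}\times A$ is a strictly positive random variable that does not depend on $\pi$. By Lemma A.1, we can choose $\kappa$ so that it falls below $\kappa$ with $\mathbb P^\pi$-probability at most $\varepsilon/2$, for all $\pi$. Outside these two events, the sum is at least $\kappa M$. Markov's inequality finishes the proof. ∎

**Lemma A.3.** *For all $k,l$, there is a function $o_{k,l}$ with $o_{k,l}(0+)=0$ and the following property. Let $(u,\alpha)$ be a play with $N\le k$ and $M\le l$. Let $\tilde\alpha=(\tilde\eta_j,\tilde e_j)_{j=1}^M$ be adapted, with $\eta_j\le\tilde\eta_j\le(\eta_j+\delta)\wedge T$ and $|\tilde e_j-e_j|\le\delta$. Then*
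$$J(u,\tilde\alpha)\le J(u,\alpha)+o_{k,l}(\delta).$$

*Proof.* Take any sequence of such pairs $\pi=(u,\alpha)$ and $\tilde\pi=(u,\tilde\alpha)$ with $\delta\to0$. It suffices to show that $\limsup\,(J(\tilde\pi)-J(\pi))\le0$. We suppress the index, mark the objects of $\tilde\pi$ with a tilde, and write $o(1)$ for terms tending to zero in $\hat{\mathbb P}$-probability.

We use the following consequence of uniform continuity on compact sets. If a random function is continuous for each $\omega$, then its values at two tight sequences of arguments that differ by $o(1)$ also differ by $o(1)$. All states are tight by Lemma A.1.

**Step 1: Blocks.** Let $M_t\ge\tilde M_t$ count the interventions of Player 2 in $[0,t]$ in the two plays. Let $\rho_1$ be the first intervention time of $\pi$. Recursively, put
$$\rho_i':=\inf\{t\ge\rho_i:M_t=\tilde M_t\},$$
and let $\rho_{i+1}$ be the first intervention time of $\pi$ after $\rho_i'$.

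These are stopping times, and at most $k+l$ of the $\rho_i$ are finite. The interval $[\rho_i,\rho_i')$ is covered by the intervals $[\eta_j,\tilde\eta_j)$, so its length is at most $l\delta$. In each block $[\rho_i,\rho_i']$, the two plays make the interventions with the same indices. They make none outside the blocks.

**Step 2: Inside a block.** Suppose that $X_{\rho_i-}-\tilde X_{\rho_i-}=o(1)$ on $\{\rho_i<\infty\}$, which is true for $i=1$. By Doob's inequality and Lemma A.1, the continuous parts of both states oscillate by $o(1)$ within the block.

For each play, form a *frozen* string: apply the interventions of the block, in the order of that play, to the point $X_{\rho_i-}$, using the time $\rho_i$ and the impulses of $\pi$. Induction over the at most $k+l$ interventions shows that the actual states and costs of each play differ by $o(1)$ from those of its frozen string.

In $\tilde\pi$, Player 2 has only been delayed. So the second frozen string arises from the first by repeatedly exchanging an intervention of Player 2 with the intervention of Player 1 that immediately follows it. By (2.1), such an exchange leaves all later states unchanged. By (2.2), it does not increase $\Lambda_2-\Lambda_1$.

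Hence $X_{\rho_i'}-\tilde X_{\rho_i'}=o(1)$. Moreover, the contribution of the block to $\tilde\Lambda_2-\tilde\Lambda_1$ exceeds its contribution to $\Lambda_2-\Lambda_1$ by at most $o(1)$.

**Step 3: Between blocks.** By Lemma A.1, the difference at $\rho_i'$ also tends to zero in $L^2$. On $[\rho_i',\rho_{i+1})\cap[0,T]$, both states solve the same Lipschitz equation. The standard stability estimate shows that the supremum of $|X-\tilde X|$ over this interval is $o(1)$. This closes the induction.

It follows that $X_T-\tilde X_T=o(1)$, and that $X-\tilde X\to0$ in $dt\otimes\hat{\mathbb P}$-measure. Continuity of $f$, $\psi$ and $h$ in $x$, together with their growth bounds, gives $R-\tilde R=o(1)$ and $L_T-\tilde L_T=o(1)$. With Step 2, we also have $(\tilde\Phi-\Phi)^+=o(1)$. All these variables have uniformly bounded moments, so
$$J(\tilde\pi)-J(\pi)\le\hat{\mathbb E}\big[|\tilde L_T-L_T|\,|\tilde\Phi|\big]+\hat{\mathbb E}\big[L_T(\tilde\Phi-\Phi)^+\big]\to0.\qquad∎$$
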